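# Counter Free Linear Languages with Linear Complement Need Not Be Regular

Claude

*Autonomous unpublished manuscript*

A language $L$ over a finite alphabet $A$ has **threshold** $k$ if $uv^kw\in L\Leftrightarrow uv^{k+1}w\in L$ for all words $u,v,w$. It is **counter free** if it has some threshold. Following Kracht [13], we write $\mathbb{Q}_k(A)$ for the languages of threshold $k$ and $\mathbb{RQ}_k(A)$ for the regular ones among them. These classes grow with $k$ and are closed under complement. A language is **linear** if it has a context free grammar with at most one nonterminal on each right hand side. It is **strongly linear** if its complement is linear as well [11].

Kracht starts from Kornai's thesis that natural languages are regular and have threshold 4. He observes that a threshold alone does not make a language regular. Indeed, every set of square free words has threshold 2, and over three letters there are uncountably many such sets. None of the infinite ones is context free, by the pumping lemma. So we may ask how simple a nonregular counter free language can be.

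Two results bracket the answer. There is a context free language whose complement is an infinite set of square free words (see Main, Bucher and Haussler [14], and Berstel [3]). It is nonregular and has threshold 2, but its complement is not context free. On the other hand, a counter free *deterministic* context free language is regular. This follows from Theorem 1 of Jančar and Šíma [12], by which every nonregular deterministic language distinguishes $vx^mwy^{m-1}z$ from $vx^mwy^mz$ for suitable words and all $m>0$. To our knowledge, the case in between, where both the language and its complement are context free, has not been decided.

We show that a nonregular counter free language can even be strongly linear, with two letters and threshold 2. Neither number can be lowered. We also show that every linear grammar for such an example must be ambiguous: a counter free language with an unambiguous linear grammar is regular. Whether the same holds for unambiguous grammars that are not linear is left open.

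We write $w^R$ for the mirror image of $w$. A relation or function on words is **rational** if a finite transducer computes it. Linear languages are closed under union, mirror image and inverse rational functions [2]. They are the languages of pushdown automata that never push after they have popped [9]. If $R$ is a rational relation and $E$ is linear, then

$$R[E]:=\{xzy^R:(x,y)\in R,\ z\in E\} \tag{1}$$

is linear. To see this, turn each transition from $P$ to $P'$ with label $(x,y)$ into a rule $P\to xP'y^R$, and let the final states rewrite to the start symbol for $E$.

**Definition 1** *An infinite word $\xi$ over $C$ is a **history** if there are a regular prefix code $B\subseteq C^+$, a total rational function $f:B\to B$ and a word $c_0\in B$ such that $\xi=c_0c_1c_2\cdots$, where $c_{i+1}=f(c_i)$. It is **strictly square free** if it has no factor $ss$ or $UsU$ with $s$ a letter and $U$ a nonempty word.*

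A strictly square free word is square free, since $(Us)^2$ begins with $UsU$. The stronger property will be needed only for the passage to two letters.

**Lemma 2** *There is a strictly square free history over six letters in which every $c_i$ has length at least 2.*

**Proof.** By Brandenburg [5] there is a morphism $g:\{1,\dots,5\}^*\to\{1,2,3\}^*$ which preserves square freeness and maps all letters to words of the same length $\ell$. Distinct letters have distinct images, so $\ell\geq2$. Put $d_i:=g^i(1)$, a square free word of length $\ell^i$, and

$$\eta:=d_0\,4\,d_1\,5\,d_2\,4\,d_3\,5\cdots$$

Call 4 and 5 markers. Suppose that $xx$ occurs in $\eta$, with $x$ nonempty. If $x$ has no marker, the square lies in some $d_i$. If it has one, two successive markers are equal. If it has more, then $d_i=d_j$ for some $i\neq j$. All of this is impossible. So $\eta$ is square free, and hence so is $g(\eta)$.

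Let $C:=\{1,2,3,1',2',3'\}$, let $\pi$ be the morphism $c\mapsto cc'$, and put $\kappa:=\pi\circ g$ and $\xi:=\kappa(\eta)$. Primed and unprimed letters alternate in $\xi$. Thus there is no factor $ss$, and a factor $UsU$ would have $|U|=2m-1$ for some $m>0$. The first $U$ would meet $m$ successive pairs $cc'$, and the second $U$ the next $m$ pairs. Either letter of a pair determines $c$, so $g(\eta)$ would contain a square. Hence $\xi$ is strictly square free.

Finally, take $B:=\kappa(\{1,2,3\}^*\{4,5\})$ and $c_0:=\kappa(14)$, and let $f$ send $\kappa(d4)$ to $\kappa(g(d)5)$ and $\kappa(d5)$ to $\kappa(g(d)4)$. □

Fix this history, call the $c_i$ its blocks, and put $\xi_n:=c_0\cdots c_{n-1}$. Let $\#$ be a new letter, $D:=C\cup\{\#\}$ and $W:=D^*\#D^*$. For $w\in D^*$ let $p(w)$ be the largest $n$ such that $\xi_n$ is a prefix of $w$, and let $q(w):=p(w^R)$. So $p$ and $q$ count the correct blocks at the two ends. For $e\in\{0,1\}$ put

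$$K_e:=\{w\in W:p(w)+e\leq q(w)\} \tag{2}$$

Our grammar will compare $p$ with $q$ without determining either. It checks that the right end is correct *provided* the left end is, and then it finds a mistake on the left. That mistake need not be the first one, for an earlier mistake only strengthens the inequality. Matching a history against its mirror image is a classical device (see [1]), and guessing a mistake is the method of [14] and [3]. The point here is that the two checks use disjoint parts of the word, so that one linear grammar can make both.

**Lemma 3** *The language $E:=\{bz: b\in B,\ z\in W,\ f(b)\text{ is not a prefix of }z\}$ is linear.*

**Proof.** Since $z$ contains $\#$, it is not a prefix of $f(b)$. So the condition says that $f(b)$ and $z$ have different letters at some position. A pushdown automaton runs the transducer for $f$ on $b$. It pushes one symbol for each output letter that precedes a guessed output letter $s$, remembers $s$, and finishes the run without using the stack. Then it pops one symbol for each letter of $z$. When the stack is empty, it checks that the next letter differs from $s$. The finite control checks that $z\in W$. □

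**Lemma 4** *$K_0$ and $K_1$ are linear.*

**Proof.** Let $R_e$ consist of the pairs

$$\bigl(b_0\cdots b_{n-2},\ \ c_0\cdots c_e\,f^{e+1}(b_0)\cdots f^{e+1}(b_{n-2})\bigr)$$

where $n\geq1$ and $b_i\in B$. This is the product of a single pair with the star of the graph of $f^{e+1}$, so it is rational. We claim that

$$K_e=\{w\in W:p(w)=0,\ q(w)\geq e\}\cup R_e[E] \tag{3}$$

The first set on the right is regular, so this will suffice.

Let $w\in K_e$ and $n:=p(w)\geq1$. Then $w$ begins with $\xi_n$ and ends with $\xi_{n+e}^R$. Neither contains $\#$, so $w=\xi_n\,z\,\xi_{n+e}^R$ with $z\in W$. The block $c_n=f(c_{n-1})$ is not a prefix of $z$, whence $c_{n-1}z\in E$. Also $(\xi_{n-1},\xi_{n+e})\in R_e$. Thus $w\in R_e[E]$.

Conversely, let $w\in R_e[E]$. Then $w=b_0\cdots b_{n-1}\,z\,y^R$, where $n\geq1$, $b_i\in B$, $z\in W$, the word $f(b_{n-1})$ is not a prefix of $z$, and

$$y=c_0\cdots c_e\,f^{e+1}(b_0)\cdots f^{e+1}(b_{n-2})$$

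Put $m:=p(w)$. As $B$ is a prefix code, $b_i=c_i$ for $i<\min(m,n)$. If $m>n$, then $f(b_{n-1})=c_n$ is a prefix of $zy^R$. It is then a prefix of $z$, because $z$ contains $\#$, and this was excluded. So $m\leq n$. Consequently $f^{e+1}(b_i)=c_{i+e+1}$ for $i\leq m-2$, and $y$ begins with $\xi_{m+e}$. This gives $q(w)\geq m+e$. □

The threshold will come from the following observation and its mirror image for $q$.

($*$) *If two words have a common prefix which is not a prefix of $\xi$, then $p$ takes the same value on them.*

**Theorem 5** *The language $K_0\subseteq D^*$ is strongly linear, has threshold 2, and is not regular.*

**Proof.** Its complement is $C^*\cup K_1^R$, so it is strongly linear by Lemma 4. For nonempty $v$, the words $uv^2w$ and $uv^3w$ contain the same letters. They share the prefix $uv^2$ and the suffix $v^2w$. As $\xi$ is square free, they have the same $p$ and the same $q$ by ($*$). Finally, $\xi_m\#\xi_n^R\in K_0$ iff $m\leq n$, so $K_0$ has infinitely many left quotients. □

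This example uses seven letters. To get down to two we cannot simply apply a code, because long binary words always contain squares, and these may be pumped. We therefore decode binary words in a way that ignores the pumping of short squares.

Cut a word over $\{\mathtt a,\mathtt b\}$ between any two equal adjacent letters. The pieces are its maximal alternating factors, which we call **stretches**. A stretch is **long** if it has length at least 3. The **type** of a long stretch records its first letter and whether its length is 3, even, or odd and at least 5. There are six types, and we identify them with the letters of $C$. Two long stretches **collide** if they are not both of length 3 and every stretch between them has length 1. (There need not be any stretch between them.)

**Definition 6** *For $w\in\{\mathtt a,\mathtt b\}^*$, the word $\delta(w)\in D^*$ lists the types of the long stretches of $w$ in order, with $\#$ inserted between any two that collide. For $\alpha\in D^*$, the word $\rho(\alpha)$ is obtained by contracting every run of equal letters to one letter.*

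Both $\delta$ and $\rho$ are total rational functions. Call two words over $D$ **twins** if one of the following holds.

(a) They have a common prefix containing $\#$ and a common suffix containing $\#$.

(b) They are $\alpha UVU\beta$ and $\alpha UVUVU\beta$, where $U\in C^*$ and $V\in t^*$ for some $t\in C$.

In particular, every word is its own twin.

**Lemma 7** *If $\omega$ and $\omega'$ are twins, then $\rho(\omega)$ and $\rho(\omega')$ have the same $p$ and the same $q$, and both or neither are in $W$.*

**Proof.** The claim about $W$ is clear. Since $\rho$ takes prefixes to prefixes and suffixes to suffixes, case (a) follows from ($*$).

In case (b), if $UV$ is a power of one letter, then $\rho(\omega)=\rho(\omega')$. Otherwise $\bar U:=\rho(U)$ is nonempty. If $V$ is nonempty and $t$ is neither the first nor the last letter of $\bar U$, then $\rho(UVU)=\bar Ut\bar U$. In the remaining cases $|\bar U|\geq2$ and $\rho(UVU)=\rho(\bar U\bar U)$. Writing $\bar U=sU'$ with $s$ a letter, this word is $\bar U\bar U$ or $sU'U'$.

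So neither $\rho(UVU)$ nor its mirror image occurs in $\xi$. Now apply ($*$) to the common prefix $\rho(\alpha UVU)$ and the common suffix $\rho(UVU\beta)$. □

**Lemma 8** *For all $u,x,v\in\{\mathtt a,\mathtt b\}^*$, the words $\delta(ux^2v)$ and $\delta(ux^3v)$ are twins.*

**Proof.** We may assume that $x$ is nonempty. If $x$ is alternating and of even length, then $x^2$ lies in a stretch of length at least 4. That stretch grows by an even number of letters, and $\delta$ does not change.

Next let $x$ be alternating and of odd length. Let $s$ be the last stretch of $ux$ and $s'$ the first stretch of $xv$. Both are at least as long as $x$, and pumping inserts the new stretch $x$ between them. If $|x|=1$, then $\delta$ does not change. So let $|x|\geq3$. If $s$ or $s'$ has length 3, it equals $x$, and the only effect is to double its type. This is (b) with $U$ empty. Otherwise $s$ and $s'$ collide in the shorter word, and both collide with $x$ in the longer one. This is (a).

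Finally, let $x$ have at least two stretches. Write $x=ySz$, where $y$ is the first stretch and $z$ the last, and put $T:=zy$. Then

$$ux^2v=uy\cdot STS\cdot zv,\qquad ux^3v=uy\cdot STSTS\cdot zv \tag{4}$$

There are cuts at both ends of every displayed $S$ and $T$, and $T$ consists of one or two stretches.

If two stretches within $STS$ collide, we have (a), because $STS$ is both a prefix and a suffix of $STSTS$. So assume that none do. Then, if $T$ has two long stretches, both have length 3, and being adjacent they are equal.

Suppose that no two stretches within $STSTS$ collide either. If $ST$ has no long stretch, then $\delta$ does not change, since the same lengths of stretches occur in $STS$ and $STSTS$. If $ST$ has a long stretch, we have (b), where $U$ lists the types in $S$ and $V$ those in $T$.

There remains the case of a collision in $STSTS$ that lies in neither copy of $STS$. The middle $S$ then lies between the colliding stretches. So all stretches of $S$ have length 1, and the colliding ones lie in the two copies of $T$. They are not both of length 3. Hence $T$ has exactly one long stretch $s$, we have $|s|\geq4$, and any other stretch of $T$ has length 1.

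Each stretch begins with the last letter of its predecessor. So $s$ begins and ends with the same letter, and $|s|\geq5$. It follows that $|y|\geq3$ or $|z|\geq3$. If $|y|\geq3$, the last stretch of $uy$ is long and collides with $s$. The two values of $\delta$ are then $\alpha\#t\beta$ and $\alpha\#t\#t\beta$, where $t$ is the type of $s$. If $|z|\geq3$, they are likewise $\alpha t\#\beta$ and $\alpha t\#t\#\beta$. Either way we have (a). □

**Theorem 9** *The language $L:=\{w\in\{\mathtt a,\mathtt b\}^*:\rho(\delta(w))\in K_0\}$ is strongly linear, has threshold 2, and is not regular.*

**Proof.** $L$ and its complement are the inverse images of $K_0$ and its complement under a total rational function, so both are linear. Lemmas 7 and 8 give the threshold.

Any two long stretches can be joined without collision by one or two stretches of length 2, according to the letters that have to be matched. Let $t$ be the type of $\mathtt{ababa}$. We can thus choose $u_m$ with last stretch $\mathtt{ababa}$ and $\delta(u_m)=\xi_mt$, and $v_n$ with first stretch $\mathtt{ababa}$ and $\delta(v_n)=t\xi_n^R$. Then $\delta(u_mv_n)=\xi_m\,t\#t\,\xi_n^R$. Blocks have length at least 2, so after contraction $p=m$ and $q=n$. Hence $u_mv_n\in L$ iff $m\leq n$, and $L$ is not regular. □

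The grammar of Lemma 4 is free to choose among several mistakes, and so it is ambiguous. We now prove that no linear grammar can avoid this.

Let $F$ be the field of rational numbers and $\mathcal S$ the ring of formal series over $F$ in the noncommuting variables $A$. The quotients of a series $s$ are given by $(u^{-1}s)(w):=s(uw)$ and $(su^{-1})(w):=s(wu)$. For a letter $a$ we have

$$a^{-1}(sr)=(a^{-1}s)r+s(\epsilon)\,a^{-1}r \tag{5}$$

A series is **rational** if its left quotients span a finite dimensional space over $F$. The rational series form a subring $\mathcal R$ closed under quotients on both sides. A series with nonzero constant term is invertible, and its inverse is rational if the series is (see [4]). The next lemma is a standard step in Cohn's theory of free rings [7].

**Lemma 10** *Let $r_1,\dots,r_n\in\mathcal S$ be not all zero, and let $v$ be a shortest word on which one of them is nonzero. Then some $r_jv^{-1}$ has nonzero constant term, and $(\sum_j s_jr_j)v^{-1}=\sum_js_j(r_jv^{-1})$ for all $s_j\in\mathcal S$. The same holds with left and right exchanged.*

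**Proof.** The constant term of $r_jv^{-1}$ is $r_j(v)$. In the coefficient of $wv$ in $s_jr_j$, factorisations whose second factor is shorter than $v$ contribute nothing. □

We need two theorems from ring theory, both of which can be found in [8]. Let $X_a$, $a\in A$, be $d\times d$ matrices whose entries are independent commuting indeterminates. *Amitsur's theorem* says that the $F$-algebra $G_d$ they generate embeds in a division ring. The *Nagata–Higman theorem* says that an $F$-algebra $I$ without unit which satisfies $Z^n=0$ identically has $I^m=0$ for some $m$. These allow us to adapt the classical use of traces in the Burnside problem for matrices (compare [15]) to matrices over $\mathcal S$.

**Lemma 11** *Let $M_a\in\mathcal S^{n\times n}$ for $a\in A$, and let $\gamma_u\in\mathcal S^n$, $u\in A^*$, be columns such that $\gamma_{ua}=M_a\gamma_u$. Suppose that for some $k$ we have $\gamma_{uv^k}=\gamma_{uv^{k+1}}$ for all $u,v$. Then the $\gamma_u$ span a finite dimensional space over $F$.*

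**Proof.** We use induction on $n$, the case $n=0$ being trivial. Suppose first that some nonzero row $\lambda\in\mathcal S^n$ satisfies $\lambda\gamma_u=0$ for all $u$. By Lemma 10 we may assume that one entry of $\lambda$, say the last, is invertible. Let $\gamma'_u$ consist of the first $n-1$ entries of $\gamma_u$. Then $\gamma_u=J\gamma'_u$ for a fixed matrix $J$. The $\gamma'_u$ satisfy the hypothesis, with the first $n-1$ rows of $M_aJ$ in place of $M_a$, and we are done by induction.

So suppose that there is no such row. For $v=a_1\cdots a_r$ put $M_v:=M_{a_r}\cdots M_{a_1}$. Each row of $M_v^k-M_v^{k+1}$ annihilates all $\gamma_u$. Therefore

$$M_v^k=M_v^{k+1} \tag{6}$$

Let $\mathcal B$ be the $F$-algebra spanned by the $M_v$. Write $\bar Z$ for the matrix of constant terms of $Z$. The $Z\in\mathcal B$ with $\bar Z=0$ form an ideal $I$ of finite codimension. We claim that $Z^n=0$ for all $Z\in I$.

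Fix $d$ and a further commuting indeterminate $\tau$. The substitution $a\mapsto\tau X_a$ defines a homomorphism $\theta_d:\mathcal S\to G_d[[\tau]]$, which we apply to matrices entry by entry. We may read $\theta_d(M_v)$ as an $nd\times nd$ matrix over a commutative domain of characteristic zero. By (6) its eigenvalues are 0 or 1. Its trace is thus an integer, and so equals its value at $\tau=0$, which is $d\operatorname{tr}\bar M_v$. By linearity, $\operatorname{tr}\theta_d(Z)=d\operatorname{tr}\bar Z$ for all $Z\in\mathcal B$.

If $Z\in I$, all positive powers of $\theta_d(Z)$ therefore have trace zero, and $\theta_d(Z)$ is nilpotent. Now read it as an $n\times n$ matrix over $G_d[[\tau]]$. By Amitsur's theorem this ring lies in a division ring of Laurent series. Hence $\theta_d(Z^n)=0$.

This holds for every $d$. But if a series $s$ has $s(w)\neq0$, then $\theta_d(s)\neq0$ for $d=|w|+1$. For we may specialise the $X_a$ to the transition matrices of the path spelling $w$, and the corner entry becomes $s(w)\tau^{|w|}$. Thus $Z^n=0$, as claimed.

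By the Nagata–Higman theorem, $I^m=0$ for some $m$. Choose $l$ such that the $M_v$ with $|v|<l$ span $\mathcal B$ modulo $I$. For each $v$ of length $l$ pick a combination $N_v$ of these with $M_v-N_v\in I$. A product of $m$ such differences is zero. Expanding it expresses any $M_w$ with $|w|=lm$ by matrices of shorter words. So $\mathcal B$ is finite dimensional, and all $\gamma_u$ lie in $\mathcal B\gamma_\epsilon$. □

**Theorem 12** *A counter free language that has an unambiguous linear grammar is regular.*

**Proof.** Removing useless symbols and chain rules and splitting long rules preserves unambiguity. So we may assume that the rules have the forms $X\to aY$, $X\to Ya$ and $X\to\epsilon$. Let $\chi_X(w)$ be the number of derivations of $w$ from $X$. The series $\sigma$ of the start symbol is the characteristic series of the language. The row $\chi$ of all $\chi_X$ satisfies

$$\chi=\sum_{a\in A}a\,\chi P_a+\chi N+\varepsilon \tag{7}$$

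where the matrices $P_a$ and the row $\varepsilon$ are constant, and the entries of $N$ are sums of letters. The matrix $(1-N)^{-1}$ has rational entries, and

$$a^{-1}\chi=\chi P_a(1-N)^{-1}+a^{-1}\bigl(\varepsilon(1-N)^{-1}\bigr)$$

With (5) this shows that $\mathcal M:=\sum_X\chi_X\mathcal R+\mathcal R$ is closed under left quotients.

Choose a row $h=(h_1,\dots,h_n)$ with $\mathcal M=\sum_jh_j\mathcal R+\mathcal R$ and $n$ minimal. Suppose that $\sum_jh_jr_j\in\mathcal R$ for rational $r_j$, not all zero. By Lemma 10 we may take some $r_j$ to be invertible in $\mathcal R$. Then $h_j$ can be omitted, against minimality. Hence every $s\in\mathcal M$ has a unique column $[s]\in\mathcal R^n$ with $s-h[s]\in\mathcal R$. Let $M_a$ have the columns $[a^{-1}h_j]$. By (5), $[a^{-1}s]=M_a[s]$.

If the language has threshold $k$, the columns $\gamma_u:=[u^{-1}\sigma]$ satisfy the hypothesis of Lemma 11. They therefore span a finite dimensional space $\Gamma\subseteq\mathcal R^n$. Write $u^{-1}\sigma=h\gamma_u+r_u$. Then

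$$r_{ua}=a^{-1}r_u+\phi_a(\gamma_u),\qquad\text{where }\ \phi_a(\gamma):=a^{-1}(h\gamma)-hM_a\gamma$$

Each $\phi_a$ is an $F$-linear map from $\Gamma$ to $\mathcal R$. So $r_\epsilon$ and the spaces $\phi_a(\Gamma)$ lie in a finite dimensional space $H$ closed under left quotients. By induction on $u$, every $r_u$ is in $H$.

All $u^{-1}\sigma$ thus lie in the finite dimensional space $h\Gamma+H$. The members of this space are determined by their coefficients on a fixed finite set of words, and the coefficients of $u^{-1}\sigma$ are 0 or 1. So there are only finitely many left quotients. □

It remains to look at the small parameters. Over one letter a counter free language is finite or cofinite. At threshold 1 the syntactic monoid is finitely generated and idempotent, hence finite by the theorem of Green and Rees [10]. In all other cases the language of Theorem 9 is available, since enlarging the alphabet keeps its threshold and adds only a regular set to its complement.

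This dividing line differs from that of [13, Theorem 9], which lists $\mathbb{RQ}_1(A)$ as unlearnable for $|A|>2$ and $\mathbb{RQ}_2(A)$ as finite for $|A|=2$. The first class is in fact finite, by [10]. The second is infinite: by Lemmas 7 and 8 it contains the distinct regular languages $\{w:p(\rho(\delta(w)))\geq m\}$. That the free monoid with $x^2=x^3$ on two generators is infinite goes back to [6].

**Theorem 13** *For a finite nonempty alphabet $A$ and a threshold $k>0$ the possibilities are as follows.*

① *$|A|=1$. Every language in $\mathbb{Q}_k(A)$ is regular.*

② *$|A|>1$, $k=1$. Every language in $\mathbb{Q}_k(A)$ is regular.*

③ *$|A|>1$, $k>1$. The class $\mathbb{Q}_k(A)$ contains a nonregular strongly linear language, but no nonregular language with an unambiguous linear grammar.*
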